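# Multi-class SVMs: From the Smallest Regularizer to Exact Margin Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for multi-class support vector machines depend on the norm that couples the class weight vectors $w_1,\dots,w_c$. This paper asks whether there is a best coupling, and identifies it. It is the seminorm $\Gamma$ whose square is the least sum of squared semi-axes of an ellipsoid containing all differences $w_j-w_k$. As the margin $\rho$ tends to zero, a single online learner attains the mistake bound $(1+o(1))\Gamma(\mathbf w)^2/\rho^2$ for every classifier $\mathbf w$. No continuous, homogeneous, rotation-invariant regularizer with this property is smaller than $\Gamma$ at even one $\mathbf w$. We also prove non-asymptotic mistake and generalization bounds. They match the Frobenius-norm bounds in the worst case and can improve on them by a factor of order $c$ in mistakes or sample size. The resulting machine is trained by a semidefinite program.

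## 1 Introduction

In large classification problems the classes are seldom unrelated. Some pairs are easy to tell apart, others are hard, and many hard pairs are separated by the same features. A good generalization bound should reflect this geometry.

For two classes and inputs in the unit ball, the governing quantity is $\|w_1-w_2\|^2/\rho^2$, where $\rho$ is the margin. For $c$ classes there are many candidates. Early data-dependent bounds treated the classes separately and paid a polynomial factor in $c$ [3]. Lei, Dogan, Binder and Kloft [1] showed that this factor depends on how the regularizer couples the classes. They compared the block norms $\|\mathbf w\|_{2,p}$ and derived the $\ell_p$-norm multi-class SVM, which extends the machine of Crammer and Singer [4]. Sharper bounds for block and Schatten norms followed in [2].

These works choose a family of norms and then analyze it. We ask the converse question:

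> Among all ways of coupling the classes, is there one whose margin bound is the smallest at every classifier?

We show that there is, and that it is neither a block norm nor a Schatten norm. For mistake bounds the answer is exact, including the leading constant. For uniform generalization bounds it holds up to a factor of order $\sqrt{\log c}$. We determine the lower-order term of the mistake bound up to absolute constants. We also determine, for every $c$, the complexity of learning with prescribed pairwise margins.

The analysis suggests a machine in which the scalar class weights of [1] become a positive semidefinite matrix.

Section 2 states the theory and relates it to earlier work. Section 3 gives the algorithms, Section 4 works out three examples, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Theory

### 2.1 Problem Setting

Let $c\ge2$, and let $\mathcal H$ be a separable infinite-dimensional real Hilbert space. We identify inputs with their feature vectors and assume $\|x\|\le1$. A classifier is a tuple $\mathbf w=(w_1,\dots,w_c)\in\mathcal H^c$, with margin
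$$\rho_{\mathbf w}(x,y)=\min_{k\ne y}\langle w_y-w_k,x\rangle .$$
For $n$ independent examples from a distribution $P$, put
$$R(\mathbf w)=P(\rho_{\mathbf w}\le0),\qquad \widehat R(\mathbf w)=\tfrac1n\#\{i:\rho_{\mathbf w}(x_i,y_i)<1\}.$$
We say that $\mathbf w$ *separates* an example if its margin there is at least $1$. Statements for margin $\rho$ follow by considering $\mathbf w/\rho$.

A kernel determines its feature map only up to an isometry. We therefore study *invariant* regularizers and hypothesis spaces, meaning those unchanged when one orthogonal operator is applied to all the $w_j$. The orbit $O(\mathbf w)$ consists of all tuples with the same Gram matrix as $\mathbf w$.

### 2.2 Notation

We write $\|\mathbf w\|_{2,p}=(\sum_j\|w_j\|^p)^{1/p}$, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $u\otimes v$ for the operator $z\mapsto\langle v,z\rangle u$. The vectors $e_i$ are orthonormal. Let $\bar w$ be the mean of the $w_j$. We denote by $s_1^2\ge\dots\ge s_{c-1}^2$ the leading eigenvalues of $\Sigma=\sum_j(w_j-\bar w)\otimes(w_j-\bar w)$.

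**Definition 1 (Margin capacities).** Let $H\subset\mathcal H^c$.

- $\mathrm N(H)$ is the largest $m$ for which there are inputs $x_1,\dots,x_m$ and labels $j_i\ne k_i$ such that each of the $2^m$ labelings $y_i\in\{j_i,k_i\}$ is separated by a member of $H$.
- $\mathrm M(H)$ is the best worst-case number of mistakes of a deterministic online learner on sequences separated by a member of $H$.

The first is the margin Natarajan dimension [8] without offsets. Clearly $\mathrm N\le\mathrm M$. For distributions separated by a member of $H$, the minimax expected risk is at most $\mathrm M/(n+1)$, by online-to-batch conversion. If $\mathrm N\ge2$, it is at least a constant times $\min\{1,\mathrm N/n\}$, by the argument of [22].

**Definition 2 (Ellipsoidal seminorm).** For a finite set $T\subset\mathcal H$, let
$$\gamma(T)^2=\min\{\operatorname{tr}A:\ A\succeq t\otimes t\text{ for all }t\in T\}.$$
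We define
$$\Gamma(\mathbf w)=\gamma(\{w_j-w_k\}_{j<k}),\qquad D(\mathbf w)=c\sum_i\ln\Big(1+\frac{s_i^2}{c}\Big),\qquad \Phi=\Gamma+6\sqrt{1+D}.$$

A *code* is a tuple $\mathbf a=(a_1,\dots,a_c)$ of diameter at most $1$ in a Euclidean space. Let $\|\mathbf w\|_{\mathbf a}$ be the least $\|V\|_F$ among linear maps with $V(a_j-a_k)=w_j-w_k$ for all $j,k$. It is infinite if no such map exists.

### 2.3 Main results

We begin with the basic properties of $\Gamma$.

**Lemma 3 (Structural result).**

(a) $\Gamma(\mathbf w)^2$ is the maximum of $\sum_i\max_{j,k}\langle w_j-w_k,z_i\rangle^2$ over finite families with $\sum_iz_i\otimes z_i\preceq I$. In particular, $\Gamma$ is an invariant seminorm.

(b) $\Gamma(\mathbf w)=\min_{\mathbf a}\|\mathbf w\|_{\mathbf a}$.

(c) $\sqrt{2/(c-1)}\sum_is_i\le\Gamma(\mathbf w)\le(2\sum_is_i^2)^{1/2}$.

Since $\ln(1+u^2)\le\min\{u,u^2\}$ for $u\geq 0$, it follows that
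$$D\le\min\{c\,\Gamma,\ \|\mathbf w\|_{2,2}^2\},\qquad \Phi\le8\|\mathbf w\|_{2,2}+6.\tag{1}$$

An invariant bound cannot distinguish $\mathbf w$ from the rest of its orbit, so we first compute the capacity of one orbit. Suppose that the $w_j$ are distinct vertices of their convex hull. This means that every class has positive margin at some input. Let $\Gamma_{\rm e}(\mathbf w)$ be $\gamma$ of the set of edge vectors of this polytope.

Edges are exposed faces. Hence there is $\sigma>0$ such that each edge $[w_j,w_k]$ admits a vector $u$ with $\|u\|\le1$ and
$$\langle w_j,u\rangle=\langle w_k,u\rangle\ge\langle w_l,u\rangle+\sigma\qquad(l\ne j,k).\tag{2}$$

**Theorem 4 (Exact capacity of a classifier).** Under these assumptions,
$$\Big\lfloor\big((1-2/\sigma)\Gamma_{\rm e}-\sqrt{c-1}\big)_+^2\Big\rfloor\le\mathrm N(O(\mathbf w))\le\mathrm M(O(\mathbf w))\le\Gamma_{\rm e}^2 .$$
Thus both capacities of $O(\mathbf w/\rho)$ are asymptotic to $\Gamma_{\rm e}(\mathbf w)^2/\rho^2$ as $\rho\to0$. If the $w_j$ are affinely independent, then $\Gamma_{\rm e}=\Gamma$ and
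$$\mathrm N(O(\mathbf w))\ge\big\lfloor(1-4/s_{c-1})_+^2\,\Gamma(\mathbf w)^2\big\rfloor.\tag{3}$$

The learner in Theorem 4 knows the Gram matrix of $\mathbf w$. The next result needs no such knowledge, and $D$ is the price of learning the geometry.

**Theorem 5 (Bounds for all classifiers simultaneously).**

(a) For every $\mathbf w$, Algorithm 1 of Section 3 makes at most $\Phi(\mathbf w)^2$ mistakes on any sequence separated by $\mathbf w$.

(b) With probability at least $1-\delta$, every $\mathbf w$ satisfies
$$R(\mathbf w)\le\widehat R(\mathbf w)+6\,\Phi(\mathbf w)\sqrt{\frac{\ln(8c)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

(c) With probability at least $1-\delta$, every $\mathbf w$ satisfies
$$R(\mathbf w)\le2\widehat R(\mathbf w)+\frac{8\,\Phi(\mathbf w)^2\ln(2cn)+2\ln(1/\delta)}n.$$

Together, the two theorems answer our question.

**Theorem 6 (The smallest regularizer).** Fix $c$. Let $\Omega:\mathcal H^c\to[0,\infty)$ be continuous, invariant and positively homogeneous.

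(a) Suppose that some deterministic learner makes at most $\Omega(\mathbf w)^2+o(\|\mathbf w\|_{2,2}^2)$ mistakes on sequences separated by $\mathbf w$, as $\|\mathbf w\|_{2,2}\to\infty$. Then $\Omega\ge\Gamma$ everywhere. The choice $\Omega=\Gamma$ has this property.

(b) Suppose that there is a sequence $\xi_n\to0$ such that, for all $P$ and $n$, with probability at least $1/2$,
$$R(\mathbf w)\le\widehat R(\mathbf w)+\Omega(\mathbf w)/\sqrt n+\xi_n\quad\text{for all }\mathbf w.$$
Then $\Omega\ge\Gamma/3$ everywhere. The choice $\Omega=6\sqrt{\ln(8c)}\,\Gamma$ has this property.

**Corollary 7 (Capacity of invariant hypothesis spaces).** Let $H$ be bounded and invariant, and let its affinely independent members be dense in it. Then
$$\lim_{\rho\to0}\rho^2\,\mathrm N(H/\rho)=\lim_{\rho\to0}\rho^2\,\mathrm M(H/\rho)=\sup_{\mathbf w\in H}\Gamma(\mathbf w)^2 .$$

With very many classes, $D$ can exceed $\Gamma^2$. The next result shows that this cost is unavoidable.

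**Theorem 8 (Non-asymptotic optimality).** Suppose that $\Gamma(\mathbf w)\ge48\sqrt{\ln c}$, and let $H=\{\mathbf v:\Gamma(\mathbf v)\le\Gamma(\mathbf w),\ D(\mathbf v)\le D(\mathbf w)\}$. Then
$$\Phi(\mathbf w)^2/3000\le\mathrm N(H)\le\mathrm M(H)\le\Phi(\mathbf w)^2.$$
For $\Lambda\ge48\sqrt{\ln c}$, both capacities of the ball $\{\Gamma\le\Lambda\}$ are within absolute constant factors of $\Lambda^2+c\Lambda$.

### 2.4 Comparison with the State of the Art

**Related work on generalization bounds.** To our knowledge, the strongest published data-dependent bounds for block and Schatten norms are those of [2], which refine [1]. For normalized kernels, their complexity terms are at least of order $\|\mathbf w\|_{2,2}\log^{3/2}(nc)/\sqrt n$. By (1), the term in Theorem 5(b) is never of larger order when $\|\mathbf w\|_{2,2}\ge1$. Section 4.1 shows that it can be smaller by a factor of order $\sqrt c$. It also shows that no analysis based only on the class norms, or only on the singular values, can achieve this gain.

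**Related work on mistake bounds.** The multi-class perceptron makes at most $2\|\mathbf w\|_{2,2}^2$ mistakes [5]. Block and Schatten norms are treated in [6]. For a fixed joint feature map, [9] gives guarantees that are optimal for the worst such map. Theorem 4 instead gives the exact constant for each Gram matrix. Upper bounds of the form "energy times effective resistance" appear in graph and multi-task prediction [14, 15]. Theorem 12 below supplies a matching lower bound for every system of sufficiently small pairwise margins.

**Origin of the tools.** The quantity $\gamma(T)$ is a 2-summing norm, and Lemma 3(a,b) is a case of Pietsch factorization [10]. Its version without differences belongs to the local max norms used in matrix completion [11], and it also occurs in differential privacy [12]. Learning label codes and shared features goes back at least to [13, 7]. Algorithm 1 uses the square-loss aggregation idea of Vovk [16]. Our generalization proofs use Gaussian smoothing [17] and the relative-entropy bound on Rademacher complexity [18]. The lower bound in Theorem 4 uses the selection theorem of [19].

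## 3 Algorithms

Theorem 6 suggests the following convex problem.

**Problem 9 (Primal problem: ellipsoidal multi-class SVM).**
$$\min_{\mathbf w}\ \tfrac12\Gamma(\mathbf w)^2+C\sum_{i=1}^n\big(1-\rho_{\mathbf w}(x_i,y_i)\big)_+ .$$

Projecting the $w_j$ onto the span of the inputs preserves the margins and does not increase $\Gamma$. Moreover, $A\succeq t\otimes t$ is equivalent to $\left(\begin{smallmatrix}A&t\\t^\top&1\end{smallmatrix}\right)\succeq0$. Problem 9 is therefore a semidefinite program of size polynomial in $n$ and $c$.

Suppose that some $\mathbf w$ with $\Gamma(\mathbf w)\le\Lambda$ separates $P$, where $\Lambda\ge48\sqrt{\ln c}$. By Theorem 5(c), the hard-margin version has risk $O((\Lambda^2+c\Lambda)\ln(2cn)/n)$ at constant confidence. By Theorem 8, this rate is minimax optimal up to the logarithm.

### 3.1 Dual problem

Let $K=(\langle x_i,x_{i'}\rangle)_{i,i'}$ be the kernel matrix, and let
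$$\mathcal B=\{B\succeq0:\ B\mathbf 1=0,\ B_{jj}+B_{kk}-2B_{jk}\le1\text{ for all }j,k\}.$$

**Problem 10 (Dual problem).** The value of Problem 9 equals
$$\max_{\alpha\in\mathbb R^{n\times c}}\ \sum_i\alpha_{iy_i}-\tfrac12\max_{B\in\mathcal B}\operatorname{tr}(B\alpha^\top K\alpha)\quad\text{s.t.}\quad\alpha_i\le Ce_{y_i},\ \ \alpha_i\cdot\mathbf 1=0\ \text{ for all }i.$$

The constraints are those of the dual in [1], and $B$ takes the place of the class weights used there. Fixing $B=\frac12(I-\mathbf 1\mathbf 1^\top/c)$ gives the Crammer–Singer machine, up to a rescaling of $C$.

### 3.2 Online algorithm

The online learner aggregates over a fixed countable family of codes.

**Lemma 11 (Universal family of codes).** There is a countable family of codes with weights $\pi(\mathbf a)>0$ and $\sum_{\mathbf a}\pi(\mathbf a)\le1$ such that, for every $\mathbf w$, some member satisfies
$$\|\mathbf w\|_{\mathbf a}\le\Gamma(\mathbf w)+4\sqrt{1+D(\mathbf w)},\qquad\ln\frac1{\pi(\mathbf a)}\le6\big(1+D(\mathbf w)\big).$$

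For a set $S$ of examples, define
$$E_{\mathbf a}(S)=\min\big\{\|V\|_F^2:\langle V(a_y-a_k),x\rangle\ge1\text{ for all }(x,y)\in S,\ k\ne y\big\},$$
with $\min\emptyset=\infty$. Put $\Psi(S)=\sum_{\mathbf a}\pi(\mathbf a)e^{-E_{\mathbf a}(S)/2}$.

> **Algorithm 1.** Start with $S=\emptyset$. On input $x$, predict a label $\hat y$ that maximizes $\Psi(S\cup\{(x,\hat y)\})$. Then add the correctly labeled example to $S$.

This rule establishes the sharp mistake bound. We do not claim that it is computationally efficient.

## 4 Analysis of Examples

We report no experiments. Instead we evaluate the bounds in three settings.

### 4.1 Two groups of classes

Let $c$ be even, let $\chi\in\{\pm1\}^c$ have sum zero, and put
$$w_j=8e_j+\lambda\chi_je_0,\qquad\lambda^2=c\ln c.$$
Then $s_1^2=64+c\lambda^2$, and the remaining $s_i^2$ equal $64$. Hence $\Gamma\le2\lambda+8\sqrt{2c}$ and $D\le c\ln(33+\lambda^2)+64c$. This gives
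$$\Phi(\mathbf w)^2=O(c\ln c),\qquad\|\mathbf w\|_{2,2}^2\ge c^2\ln c .$$

Choosing another separator does not remove the gap. For $\chi_j\ne\chi_k$, give the input $(e_j+e_k)/2+\chi_je_0/(2\lambda)$ the label $j$. The classifier $\mathbf w$ separates all these examples. For any separator $\mathbf v$, adding the constraints for $(j,k)$ and $(k,j)$ gives $\|v_j-v_k\|\ge2\lambda$. Summing over a matching of the two groups gives $\|\mathbf v\|_{2,2}^2\ge c\lambda^2$.

A sharper analysis of the usual norms does not remove it either. An orthogonal tuple can have the same class norms as $\mathbf w$. Replacing $\chi$ by $\sqrt{c/2}\,(1,-1,0,\dots,0)$ gives a tuple with the same singular values as $\mathbf w$. Both tuples have $s_{c-1}\ge8$ and $\Gamma^2\ge c\lambda^2$. By (3), their orbits have capacity at least $\lfloor c^2\ln c/4\rfloor$.

### 4.2 The $\ell_p$-norm multi-class SVM

**Corollary.** For the hypothesis spaces $\{\|\mathbf w\|_{2,p}\le\Lambda\}$ of the $\ell_p$-norm machine, the limit in Corollary 7 equals
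$$4^{1-1/p}\Lambda^2\quad(1\le p\le2),\qquad\qquad 2c^{1-2/p}\Lambda^2\quad(p\ge2).$$

### 4.3 Prescribed pairwise margins

The quantity $1/\|w_j-w_k\|$ is the usual margin between classes $j$ and $k$. Prescribing a lower bound for each pair gives the space
$$H_d=\{\mathbf w:\|w_j-w_k\|\le d_{jk}\text{ for all }j<k\}.$$
Consider electrical networks on the labels, with conductances $\kappa_{jk}\ge0$, in which every effective resistance is at most $1$. Let $\mathcal E(d)$ be the infimum of $\sum_{j<k}\kappa_{jk}d_{jk}^2$ over these networks.

**Theorem 12 (Capacity with prescribed pairwise margins).** For every $c$ and all $d_{jk}\ge16$,
$$\lfloor\mathcal E(d)/8\rfloor\le\mathrm N(H_d)\le\mathrm M(H_d)\le\mathcal E(d).$$

The Crammer–Singer regularizer corresponds to the single network $\kappa_{jk}=2/c$.

## 5 Conclusion

The multi-class counterpart of the binary quantity $\|w_1-w_2\|$ is the seminorm $\Gamma$. It gives the exact small-margin capacity of invariant norm balls, and it is the pointwise smallest regularizer in mistake bounds. One learner attains it for all classifiers, with an extra cost that is optimal up to constants.

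Two questions remain open. We have not determined, for a given $\mathbf w$, how much of the factor $\sqrt{\log c}$ in Theorem 6(b) is necessary. We also do not know whether an efficient online learner attains the bound $\Phi^2$.

## References

[1] Y. Lei, Ü. Dogan, A. Binder, M. Kloft. Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. NIPS, 2015.

[2] Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inform. Theory, 2019.

[3] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. Ann. Statist., 2002.

[4] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. JMLR, 2001.

[5] K. Crammer, Y. Singer. Ultraconservative online algorithms for multiclass problems. JMLR, 2003.

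[6] S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. JMLR, 2012.

[7] Y. Amit, M. Fink, N. Srebro, S. Ullman. Uncovering shared structures in multiclass classification. ICML, 2007.

[8] Y. Guermeur. VC theory of large margin multi-category classifiers. JMLR, 2007.

[9] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[10] A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. Studia Math., 1967.

[11] R. Foygel, N. Srebro, R. Salakhutdinov. Matrix reconstruction with the local max norm. NIPS, 2012.

[12] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[13] G. Rätsch, A. Smola, S. Mika. Adapting codes and embeddings for polychotomies. NIPS, 2002.

[14] M. Herbster, M. Pontil. Prediction on a graph with a perceptron. NIPS, 2006.

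[15] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Linear algorithms for online multitask classification. JMLR, 2010.

[16] V. Vovk. Aggregating strategies. COLT, 1990.

[17] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NIPS, 2002.

[18] S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. NIPS, 2008.

[19] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math., 2015.

[20] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.

[21] D. McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

[22] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Inform. and Comput., 1989.

# Supplementary Material

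## A Proofs of the Structural Results

**Lemma A.1.** Let $T$ span a space $E\ne\{0\}$, and put $g=\gamma(T)$. The minimum defining $g^2$ is attained by a positive definite operator $A$ on $E$. There are a probability vector $q$ on $T$ and vectors $z_t\in E$ such that
$$\sum_tq_t\,z_t\otimes z_t=I_E,\qquad|\langle t',z_t\rangle|\le g\ \ (t,t'\in T),\qquad\langle t,z_t\rangle=g\ \text{ if }q_t>0.$$

*Proof.* Compressing $A$ to $E$ preserves feasibility and does not increase the trace. The minimum on $E$ exists by compactness. Every feasible $A$ dominates the average of the $t\otimes t$, so it is positive definite on $E$.

With $Q=A^{-1}$, we are minimizing $\operatorname{tr}Q^{-1}$ under the linear constraints $\langle t,Qt\rangle\le1$. Hence there are multipliers $\lambda_t\ge0$, supported on the active constraints, with $A^2=\sum_t\lambda_t\,t\otimes t$. Multiplying by $Q$ and taking traces gives $\sum_t\lambda_t=g^2$.

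Put $q_t=\lambda_t/g^2$ and $z_t=gQt$. The first claim is $QA^2Q=I_E$. The second is the Cauchy–Schwarz inequality for $Q$. The third holds because the constraint at $t$ is active. ∎

**Proof of Lemma 3.** The case of equal $w_j$ is trivial. Otherwise apply Lemma A.1 to the set $T$ of differences.

(a) We have $\max_t\langle t,z\rangle^2\le\langle z,Az\rangle$, so each admissible sum is at most $\operatorname{tr}A$. The family $\sqrt{q_t}\,z_t$ attains this value. Thus $\Gamma$ is a supremum of seminorms. Invariance is clear.

(b) If $V$ represents $\mathbf w$ with a code $\mathbf a$, then $VV^*$ is feasible, so $\Gamma\le\|V\|_F$. Equality holds for $a_j=A^{-1/2}(w_j-w_1)$ and $V=A^{1/2}$.

(c) The operator $2\Sigma$ is feasible, which gives the upper bound. Since $\sum_{j<k}(w_j-w_k)\otimes(w_j-w_k)=c\Sigma$, we have $\operatorname{tr}(A^{-1}\Sigma)\le(c-1)/2$. The lower bound follows from $(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}A\cdot\operatorname{tr}(A^{-1}\Sigma)$. ∎

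**Proof of Lemma 11.** Index the family by integers $d\ge0$, $k\ge1$ and matrices $Z\in\mathbb Z^{c\times d}$. Assign the weight
$$\pi=2^{-d-1}\,2^{-k}\prod_{j,i}\frac1{4(1+Z_{ji}^2)}.$$
The weights sum to at most $1$, because $\sum_{t\in\mathbb Z}(1+t^2)^{-1}<4$.

Let $g$ be $\Gamma$ of the rows of $Z$, and let $\mathbf b$ be an optimal code for these rows. Put $\theta=\sqrt k/(g+\sqrt k)$ and
$$a_j=\big(\sqrt{1-\theta}\,b_j,\ \sqrt{\theta/2}\,e_j\big).$$
This tuple has diameter at most $1$.

Now fix $\mathbf w$. All quantities depend only on differences, so we may assume $\bar w=0$. The singular value decomposition gives $w_j=\sum_iX_{ji}u_i$, where the $u_i$ are orthonormal and column $i$ of $X$ has norm $s_i$. Let $d=\#\{i:s_i^2\ge c\}$, and obtain $Z$ by rounding the first $d$ columns of $X$ toward zero.

Write $\mathbf w=\mathbf w'+\mathbf r$, where $w'_j=\sum_{i\le d}Z_{ji}u_i$. Since $\min\{1,u\}\le\log_2(1+u)$ for $u\ge 0$,
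$$\|\mathbf r\|_{2,2}^2\le\sum_i\min\{c,s_i^2\}\le D/\ln2 .$$
Choose $k=\lfloor2\|\mathbf r\|_{2,2}^2\rfloor+1\le1+2D/\ln2$. By Lemma 3,
$$g=\Gamma(\mathbf w')\le\Gamma(\mathbf w)+\Gamma(\mathbf r)\le\Gamma(\mathbf w)+\sqrt k.$$

Let $V'$ represent $\mathbf w'$ with the code $\mathbf b$ and have norm $g$. Then
$$V(\zeta,\eta)=(1-\theta)^{-1/2}V'\zeta+\sqrt{2/\theta}\,\sum_j\eta_jr_j$$
represents $\mathbf w$ with the code $\mathbf a$. Its squared norm is at most $g^2/(1-\theta)+k/\theta=(g+\sqrt k)^2$. (If $g=0$, omit the first term in both expressions.) Therefore
$$\|\mathbf w\|_{\mathbf a}\le\Gamma(\mathbf w)+2\sqrt k\le\Gamma(\mathbf w)+4\sqrt{1+D}.$$

Finally, $cd\ln2\le D$, and concavity gives $\sum_{j,i}\ln(1+Z_{ji}^2)\le D$. Hence
$$\ln(1/\pi)\le(d+1+k)\ln2+cd\ln4+D\le6D+2\ln2.\qquad∎$$

## B Proofs of the Margin Bounds

### B.1 Proof of Theorem 4

Let $T$ contain one orientation of each edge vector, and put $g=\Gamma_{\rm e}$. The span $E$ of $T$ contains all differences $w_j-w_k$ and has dimension at most $c-1$. Take $A$, $q$ and $z_t$ from Lemma A.1.

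*Upper bound.* The points $a_j=A^{-1/2}(w_j-w_1)$ form an affinely equivalent polytope whose edges have length at most $1$. Maintain a map $V:E\to\mathcal H$, initially zero, and predict a label maximizing $\langle Va_j,x\rangle$.

Suppose that the prediction $\hat y$ differs from the true label $y$. The vector $a_{\hat y}-a_y$ is a nonzero nonnegative combination of the edge vectors leaving $a_y$. So some neighbor $k$ of $y$ has $\langle V(a_y-a_k),x\rangle\le0$. Add $x\otimes(a_y-a_k)$ to $V$.

The usual perceptron argument now applies. Each update increases $\|V\|_F^2$ by at most $1$. If $U\mathbf w$ separates the sequence, with $U$ orthogonal, each update increases $\langle V,UA^{1/2}\rangle_F$ by at least $1$. After $m$ mistakes we get $m\le g\sqrt m$.

*Lower bound.* We use [19, Theorem 1.4]: if $v_1,\dots,v_m$ are independent, finitely supported random vectors in a finite-dimensional space, with $\sum_i\mathbb E\,v_i\otimes v_i=I$ and $\mathbb E\|v_i\|^2\le\varepsilon$, then $\|\sum_iv_i\otimes v_i\|\le(1+\sqrt\varepsilon)^2$ with positive probability.

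Let $m$ be the claimed lower bound. We may assume $m\ge1$, so that $\theta=2/\sigma<1$. Apply the cited theorem to $v_i=z_{t_i}/\sqrt m$, with the $t_i$ drawn independently from $q$ and $\varepsilon=(c-1)/m$. We obtain edges $t_i=w_{j_i}-w_{k_i}$ in the support of $q$ for which $z_i=z_{t_i}$ satisfy
$$\sum_{i=1}^mz_i\otimes z_i\preceq(\sqrt m+\sqrt{c-1})^2I\preceq(1-\theta)^2g^2I.$$

Let $F$ be the span of the $w_j$. For $\epsilon\in\{\pm1\}^m$, the map
$$J_\epsilon v=\Big(\sqrt\theta\,v,\ \Big(\frac{\epsilon_i\langle v,z_i\rangle}{g\sqrt{1-\theta}}\Big)_{i\le m}\Big)$$
is therefore a contraction from $F$ to $F\oplus\mathbb R^m$. Appending the component $(I-J_\epsilon^*J_\epsilon)^{1/2}v$ makes it an isometry into $F\oplus\mathbb R^m\oplus F$. Identify this space with a fixed subspace of $\mathcal H$. The image $\mathbf w^\epsilon$ of $\mathbf w$ then lies in $O(\mathbf w)$.

Let $u_i\in F$ satisfy (2) for the edge $t_i$, and set $x_i=(\sqrt\theta\,u_i,\sqrt{1-\theta}\,e_i,0)$. These inputs have norm at most $1$ and do not depend on $\epsilon$. The scores are
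$$\langle w^\epsilon_l,x_i\rangle=\langle w_l,\ \theta u_i+\epsilon_iz_i/g\rangle .$$

Let $y=j_i$ if $\epsilon_i=1$, and $y=k_i$ otherwise. The score of $y$ exceeds that of the other endpoint of $t_i$ by exactly $1$. It exceeds that of every other neighbor of $y$ by at least $\theta\sigma-1=1$. Thus $w_y$ is the unique maximizer of this linear function on the polytope. Every other vertex has an increasing edge path to $w_y$, and so scores no more than some neighbor of $w_y$. Hence $\mathbf w^\epsilon$ separates $(x_i,y)$ for each $i$, and $\mathrm N\ge m$.

*Consequences.* Replacing $\mathbf w$ by $\mathbf w/\rho$ divides $g$ and $\sigma$ by $\rho$, which gives the asymptotics.

For a simplex, every pair is an edge. Put $s=s_{c-1}$. The image of the unit ball under $u\mapsto(\langle w_l-\bar w,u\rangle)_l$ contains the ball of radius $s$ in $\mathbf 1^\perp$. That ball contains $\frac s{\sqrt2}(e_j+e_k-\frac2c\mathbf 1)$, so $\sigma=s/\sqrt2$ is admissible. Lemma 3(c) gives $\sqrt{c-1}\le\Gamma/(\sqrt2s)$. Since $2\sqrt2+1/\sqrt2<4$, inequality (3) follows. ∎

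### B.2 Proof of Theorem 5

Write $\Delta=1+D(\mathbf w)$. The code of Lemma 11 satisfies
$$\|\mathbf w\|_{\mathbf a}^2+20\Delta\le\Phi(\mathbf w)^2.\tag{4}$$

**Part (a).** Fix $S$ and $x$, and write $S_y=S\cup\{(x,y)\}$. We claim that for $y\ne y'$,
$$\Psi(S_y)+\Psi(S_{y'})\le2e^{-1/2}\Psi(S).\tag{5}$$

Consider a code with $E_{\mathbf a}(S)<\infty$, and let $V_0$ be the minimizer. The feasible set is convex, so every feasible $V$ satisfies $\|V\|_F^2\ge\|V_0\|_F^2+\|V-V_0\|_F^2$. Let $u$ be $\langle V_0(a_y-a_{y'}),x\rangle$ clipped to $[-1,1]$. Since $\|x\otimes(a_y-a_{y'})\|_F\le1$,
$$E_{\mathbf a}(S_y)\ge E_{\mathbf a}(S)+(1-u)^2,\qquad E_{\mathbf a}(S_{y'})\ge E_{\mathbf a}(S)+(1+u)^2 .$$
Moreover,
$$e^{-(1-u)^2/2}+e^{-(1+u)^2/2}=2e^{-1/2}e^{-u^2/2}\cosh u\le2e^{-1/2}.$$
Summing over the codes proves (5).

The potential $\Psi$ starts at no more than $1$ and never increases. On a mistake we have $\Psi(S_y)\le\Psi(S_{\hat y})$, so (5) gives $\Psi(S_y)\le e^{-1/2}\Psi(S)$. If $\mathbf w$ separates the sequence, then always $\Psi\ge\pi(\mathbf a)e^{-\|\mathbf w\|_{\mathbf a}^2/2}$. The number of mistakes is therefore at most
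$$\|\mathbf w\|_{\mathbf a}^2+2\ln(1/\pi(\mathbf a)).\tag{6}$$
By Lemma 11 and (4), this is at most $\Phi^2$.

**Smoothing.** Fix a code $\mathbf a$, a number $\tau>0$ and orthonormal bases. Let $Q_V$ be the law of the array $Y$ obtained by adding independent $N(0,\tau^2)$ noise to each entry of $V$. Then $\mathrm{KL}(Q_V\|Q_0)=\|V\|_F^2/(2\tau^2)$. For each $x$, the series defining $Y^*x$ converges almost surely and has law $N(V^*x,\tau^2\|x\|^2I)$. Define
$$f_Y(x,y)=\mathbb 1\Big[\min_{k\ne y}\langle a_y-a_k,Y^*x\rangle\le\tfrac12\Big],\qquad F_V=\mathbb E_{Q_V}f_Y,$$
with $f_Y=0$ where the series diverges.

If $V$ represents $\mathbf w$, a Gaussian tail bound and a union bound give
$$\rho_{\mathbf w}\le0\ \Rightarrow\ F_V\ge1-\eta,\qquad\rho_{\mathbf w}\ge1\ \Rightarrow\ F_V\le\eta,\qquad\text{where }\eta=2c\,e^{-1/(8\tau^2)}.\tag{7}$$

**Part (b).** Take $\tau^{-2}=8\ln(8c)$, so that $\eta=1/4$. For $\|V\|_F\le r$, signs $\epsilon_i$ and $\lambda>0$, the variational inequality for relative entropy gives
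$$\lambda\sum_i\epsilon_i\big(F_V(x_i,y_i)-\tfrac12\big)\le4r^2\ln(8c)+\ln\mathbb E_{Q_0}e^{\lambda\sum_i\epsilon_i(f_Y(x_i,y_i)-1/2)}.$$
The last term does not depend on $V$. By Jensen's inequality, its mean over uniform signs is at most $n\lambda^2/8$. Optimizing $\lambda$ bounds the Rademacher complexity of $\{F_V:\|V\|_F\le r\}$ by $r\sqrt{2\ln(8c)/n}$.

Let $\psi(t)$ be $2t-\frac12$ clipped to $[0,1]$. By (7),
$$\mathbb 1[\rho_{\mathbf w}\le0]\le\psi(F_V)\le\mathbb 1[\rho_{\mathbf w}<1].$$
By the contraction lemma, composing with $\psi$ at most doubles the Rademacher complexity. For a $[0,1]$-valued class of Rademacher complexity $\mathfrak R_n$, with probability at least $1-\delta'$, all means exceed their empirical means by at most $2\mathfrak R_n+\sqrt{\ln(1/\delta')/(2n)}$ [20, Theorem 3.1].

Apply this to every code in the family and every integer $r\ge1$, with $\delta'=\delta\pi(\mathbf a)2^{-r}$. With probability at least $1-\delta$, whenever $\|\mathbf w\|_{\mathbf a}\le r$,
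$$R-\widehat R\le4r\sqrt{\frac{2\ln(8c)}n}+\sqrt{\frac{\ln(1/\pi(\mathbf a))+r\ln2}{2n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
Take the code of Lemma 11 and $r=\lceil\Gamma+4\sqrt\Delta\rceil\le\Phi$. Since $r\ge4\sqrt\Delta\ge4$, the middle term is at most $0.53\,r/\sqrt n$. The claim follows from $4\sqrt2+0.53/\sqrt{\ln16}<6$.

**Part (c).** Take $\tau^{-2}=8\ln(2cn)$, so that $\eta=1/n$. We use the PAC-Bayes bound of [21]. For a fixed prior and a $[0,1]$-valued loss, with probability at least $1-\delta$, the true and empirical losses of every posterior satisfy
$$L\le2\widehat L+2\big(\mathrm{KL}+\ln(1/\delta)\big)/n.$$

Let the prior draw a code with probability proportional to $\pi$, and then draw $Y$ from $Q_0$. Let the posterior use the code of Lemma 11 and $Q_V$, where $V$ represents $\mathbf w$ with least norm. Then
$$\mathrm{KL}\le6\Delta+4\|\mathbf w\|_{\mathbf a}^2\ln(2cn).$$
For the loss $f_Y$, (7) gives $R\le L+1/n$ and $\widehat L\le\widehat R+1/n$. Substituting these bounds and using (4) completes the proof. ∎

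### B.3 Proofs of Theorem 6 and Corollary 7

Fix an affinely independent $\mathbf w$, and put $s=s_{c-1}$. By (3),
$$\mathrm N(O(t\mathbf w))\ge\lfloor(t-4/s)_+^2\,\Gamma(\mathbf w)^2\rfloor\qquad(t>0).\tag{8}$$
Such tuples are dense, and $\Gamma$ and $\Omega$ are continuous. It therefore suffices to prove the lower bounds on $\Omega$ at this $\mathbf w$.

(a) The hypothesis gives $\mathrm M(O(t\mathbf w))\le t^2\Omega(\mathbf w)^2+o(t^2)$. Comparing with (8) gives $\Omega(\mathbf w)\ge\Gamma(\mathbf w)$. The converse follows from Theorem 5(a) and $\Phi\le\Gamma+6\sqrt{1+c\Gamma}$.

(b) Put $t_n=4/s+\sqrt{2n}/\Gamma(\mathbf w)$. By (8), the orbit $O(t_n\mathbf w)$ shatters $2n$ inputs as in Definition 1. Let $P$ be uniform on the examples $(x_i,j_i)$.

For every sample of size $n$, some member of the orbit separates the sampled examples and predicts $k_i$ at all the other inputs. It has $\widehat R=0$ and $R\ge1/2$. Hence $1/2\le t_n\Omega(\mathbf w)/\sqrt n+\xi_n$. Letting $n\to\infty$ gives $\Omega(\mathbf w)\ge\Gamma(\mathbf w)/\sqrt8$.

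For the converse, the asserted inequality is trivial when $\Gamma>\sqrt n$. Otherwise $D\le c\sqrt n$, so the remaining terms of Theorem 5(b) tend to zero uniformly.

For Corollary 7, the lower limit follows from (8) and density. The upper limit follows from Theorem 5(a) and $D\le c\Gamma$. ∎

### B.4 Proof of Theorem 8

The upper bounds follow from Theorem 5(a) and (1). Write $\Gamma=\Gamma(\mathbf w)$ and $D=D(\mathbf w)$.

*The term $\Gamma^2$.* Let $m=\lfloor\Gamma^2/4\rfloor\ge\Gamma^2/5$. Put $v_1=-v_2=\sum_{i\le m}\epsilon_ie_i$, and set the other vectors to zero. As $\epsilon$ varies, these classifiers shatter $e_1,\dots,e_m$. They have $\Gamma(\mathbf v)=2\sqrt m\le\Gamma$. By Lemma 3(c), $2m\le\sum_is_i(\mathbf w)^2$, so $D(\mathbf v)=c\ln(1+2m/c)\le D$. Thus $\mathrm N(H)\ge\Gamma^2/5$.

*The term $D$.* Take integers $1\le b\le c/2$ and $1\le d\le\Gamma/6$, and let $L=\lceil16\ln c\rceil\le18\ln c$. There are unit vectors $u_1,\dots,u_b\in\mathbb R^L$ with pairwise inner products at most $1/2$. Indeed, for random normalized sign vectors each pair fails with probability at most $e^{-L/8}\le c^{-2}$.

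Name $2b$ of the classes $(l,\pm)$, and give the others the zero vector. For $\epsilon_1,\dots,\epsilon_b\in\{\pm1\}^d$, put
$$v_{l,\pm}=(2\sqrt2\,u_l,\ \pm\sqrt2\,\epsilon_l),\qquad x_{l,i}=(u_l,e_i)/\sqrt2 .$$
At $x_{l,i}$, class $(l,\pm)$ scores $2\pm\epsilon_{li}$, and every other class scores at most $2$. So these $bd$ inputs are shattered.

The differences of the first blocks lie in the ball of radius $\sqrt{32}$ in $\mathbb R^L$. Each further coordinate has range at most $2\sqrt2$. The triangle inequality and (1) give
$$\Gamma(\mathbf v)\le\sqrt{32L}+2\sqrt2\,d\le24\sqrt{\ln c}+3d\le\Gamma,\qquad D(\mathbf v)\le\|\mathbf v\|_{2,2}^2\le20bd.$$

The largest allowed $b$ and $d$ have $bd\ge c\Gamma/36\ge D/36$. Together with the first construction, this proves the claim about balls.

Suppose now that $D\ge40$. Starting from $(1,1)$, increase $b$ or $d$ by one at a time until $bd\ge D/40$. Each step at most doubles the product, so $bd\le D/20$ and $\mathbf v\in H$. Thus $\mathrm N(H)\ge D/40$. This also holds when $D<40$, since $\mathrm N(H)\ge1$. Finally,
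$$\Phi^2\le3\Gamma^2+72D\le3000\,\mathrm N(H).\qquad∎$$

## C Proofs for the Dual Problem and the Examples

**Derivation of Problem 10.** The feasible set for $\alpha_i$ is the simplex with vertices $0$ and $C(e_{y_i}-e_k)$, $k\ne y_i$. Hence
$$C\big(1-\rho_{\mathbf w}(x_i,y_i)\big)_+=\max_{\alpha_i}\Big[\alpha_{iy_i}-\sum_j\alpha_{ij}\langle w_j,x_i\rangle\Big].$$
This set is compact, so the minimax theorem lets us minimize over $\mathbf w$ first. Put $v_j=\sum_i\alpha_{ij}x_i$, and note that $\sum_jv_j=0$. By Lemma 3(b),
$$\sup_{\mathbf w}\Big[\sum_j\langle w_j,v_j\rangle-\tfrac12\Gamma(\mathbf w)^2\Big]=\sup_{\mathbf a,V}\Big[\sum_j\langle Va_j,v_j\rangle-\tfrac12\|V\|_F^2\Big]=\tfrac12\sup_{\mathbf a}\sum_{j,k}\langle a_j,a_k\rangle\langle v_j,v_k\rangle .$$
Centering a code does not change the last sum, and the Gram matrices of centered codes form $\mathcal B$. ∎

**Proof of the Corollary in Section 4.2.** We compute $\sup\Gamma^2$ over the ball.

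For $p\le2$, every $\beta\in\mathbb R^c$ satisfies $\max_{j,k}|\beta_j-\beta_k|\le2^{1-1/p}\|\beta\|_p$. For a family $(z_i)$ as in Lemma 3(a), Minkowski's inequality gives
$$\sum_i\Big(\sum_j|\langle w_j,z_i\rangle|^p\Big)^{2/p}\le\Big(\sum_j\Big(\sum_i\langle w_j,z_i\rangle^2\Big)^{p/2}\Big)^{2/p}\le\Lambda^2 .$$
So $\Gamma\le2^{1-1/p}\Lambda$. Equality is attained with $w_1=-w_2$ and the other vectors zero.

For $p\ge2$, we have $\Gamma^2\le2\|\mathbf w\|_{2,2}^2\le2c^{1-2/p}\Lambda^2$. By Lemma 3(c), a centered regular simplex attains equality. ∎

**Proof of Theorem 12.** Work on $\mathbf 1^\perp\subset\mathbb R^c$. Put $v_{jk}=e_j-e_k$ and $L_\kappa=\sum_{j<k}\kappa_{jk}v_{jk}\otimes v_{jk}$. The effective resistance is $\langle v_{jk},L_\kappa^{-1}v_{jk}\rangle$. So a network is admissible exactly when $L_\kappa$ belongs to
$$\mathcal Q=\{Q:Q\succeq v_{jk}\otimes v_{jk}\text{ for all }j<k\}.$$
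For a classifier $\mathbf w$, let $W:\mathbf 1^\perp\to\mathcal H$ be the map $\beta\mapsto\sum_j\beta_jw_j$.

*Upper bound.* For an admissible network, $a_j=L_\kappa^{-1/2}(e_j-\mathbf 1/c)$ is a code. The map $WL_\kappa^{1/2}$ represents $\mathbf w$, and its squared norm is $\sum_{j<k}\kappa_{jk}\|w_j-w_k\|^2$. Apply (6) with this single code and $\pi=1$, then take the infimum over $\kappa$.

*Lower bound.* The set
$$\mathcal G=\{G\succeq0:\langle v_{jk},Gv_{jk}\rangle\le d_{jk}^2\text{ for all }j<k\}$$
is compact and convex, and it has a strictly feasible point. For $Q\in\mathcal Q$, semidefinite duality gives
$$\max_{G\in\mathcal G}\operatorname{tr}(QG)=\min\Big\{\sum_{j<k}\kappa_{jk}d_{jk}^2:\kappa\ge0,\ L_\kappa\succeq Q\Big\}\ge\mathcal E(d).$$
By the minimax theorem and compactness, some $G\in\mathcal G$ satisfies $\inf_{Q\in\mathcal Q}\operatorname{tr}(QG)\ge\mathcal E(d)$.

Since $d_{jk}^2\ge256$, the operator $G'=G/2+64I$ also lies in $\mathcal G$. Choose $\mathbf w$ with $W^*W=G'$. Then $O(\mathbf w)\subset H_d$ and $s_{c-1}\ge8$. As $W$ is injective, we may substitute $A=WQW^*$ in Definition 2. This gives
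$$\Gamma(\mathbf w)^2=\inf_{Q\in\mathcal Q}\operatorname{tr}(QG')\ge\mathcal E(d)/2.$$
Inequality (3) now yields $\mathrm N(H_d)\ge\lfloor\mathcal E(d)/8\rfloor$. ∎
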